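# Mixing Properties of Conditional Markov Chains by a Swapping Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional Markov Chains describe a sequence of hidden states given a sequence of observations. Sinn and Chen [1] proved that, even with unbounded feature functions, distant observations have a quantifiably small effect on the hidden states, and they deduced consistency of Maximum Likelihood estimates. This paper gives a short proof of their mixing theorem, with an exponential rate and without their tail condition. The only device is to exchange the tails of two independent state sequences in a finite sum. Their ergodic and consistency theorems follow from the same inequality. Two further statements in [1] need stronger moment conditions; we give counterexamples and prove corrected versions.

## 1 Introduction

A Conditional Markov Chain, or Linear-Chain Conditional Random Field [2], weights each sequence of hidden states by a product of positive transition potentials that depend on the observations. If the feature functions are unbounded, neighbouring states can be coupled arbitrarily strongly. Any large-sample theory must show that dependence nevertheless decays.

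Sinn and Poupart [3] treated bounded features, and Sinn and Chen [1] unbounded ones. The central mixing theorem of [1], their Theorem 3, bounds the error caused by truncating the observations. Its proof uses Birkhoff's contraction coefficient and ratio limits for matrix products [4], and then removes an exponentially large prefactor by means of a tail condition. The shortest alternative known to us is the Doeblin method: convert the potentials into stochastic matrices [5], minorize these, and iterate a contraction in total variation, forwards and backwards in time. See [6,7] for regime-switching models and [8] for random environments. An elementary derivation of Birkhoff's formula is given in [9].

The present paper needs neither transition probabilities nor a contraction theorem. We write a covariance as a finite sum over pairs of state sequences and cancel terms of opposite sign. The truncation error is itself a covariance, so one inequality controls both. Exchanging parts of two independent copies is a classical idea, found in Karlin and McGregor [10] and in van den Berg's disagreement percolation [11]. The closest work we know is Gandolfi's two-copy correlation inequality for Gibbs fields [12]. On a chain the idea requires no percolation or random-cluster construction.

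Theorems 1–5 are numbered as in [1].

- **Theorem 3, the main result,** is proved in a stronger form. Its proof uses only Lemma 1, Proposition 1 and Lemma 2.
- Theorem 1 (ergodicity) and Theorem 5 (consistency) are proved with their full conclusions, the latter under weaker assumptions.
- Theorems 2 and 4 fail under the moment conditions stated in [1]. We prove corrected versions, which suffice for everything else.

Sec. 2 defines the model and proves the swapping inequality. Sec. 3 treats ergodicity, Sec. 4 mixing, and Sec. 5 estimation and identifiability. Sec. 6 concludes.

## 2 Conditional Markov Chains

**Preliminaries.** The observations $\boldsymbol X=(X_t)_{t\in\mathbb Z}$ take values in a metric space $\mathcal X$, and the hidden states $\boldsymbol Y=(Y_t)_{t\in\mathbb Z}$ in a finite set $\mathcal Y$. All functions are measurable. We write $\tau\boldsymbol x=(x_{t+1})_{t\in\mathbb Z}$ and $\operatorname{osc}(u)=\max u-\min u$.

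Beyond basic measure theory, our theorems rely only on the ergodic theorem: the averages of a stationary integrable sequence converge almost surely and in $L^1$, and the limit is the mean if the sequence is ergodic.

**Definition.** Let $\boldsymbol f$ be a vector of $d$ feature functions on $\mathcal X\times\mathcal Y\times\mathcal Y$. We always assume:

(A1) The feature functions take finite real values.

For weights $\boldsymbol\lambda\in\mathbb R^d$, put $m(x,i,j)=\exp(\boldsymbol\lambda^T\boldsymbol f(x,i,j))$. Given observations $\boldsymbol x$, the model on the window $[a,b]$ is

$$\mathbb P^{[a,b]}(y_a,\dots,y_b\mid\boldsymbol x)=\frac1Z\prod_{r=a+1}^b m(x_r,y_{r-1},y_r),$$

where $Z$ is the normalizing constant. The law of $\boldsymbol Y$ given $\boldsymbol X=\boldsymbol x$ is the limit as $a\to-\infty$ and $b\to\infty$. This is the definition of [1] with the matrix products written out. Existence of the limit is proved below. We often omit $\boldsymbol x$ from the notation.

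**Basic properties.** Set

$$\phi(x)=\min_{i,j,k,l}\frac{m(x,i,l)\,m(x,j,k)}{m(x,i,k)\,m(x,j,l)}\in(0,1],\qquad \rho_{s,t}=\prod_{r=s+1}^t\bigl(1-\phi(x_r)\bigr),$$

with $\rho_{s,s}=1$. For two state sequences $y,y'$ write $\Delta u=u(y)-u(y')$.

**Lemma 1.** *Let $a\le s\le t\le b$, let $u$ depend only on $y_a,\dots,y_s$, and let $v$ depend only on $y_t,\dots,y_b$. If $y,y'$ are drawn independently from $\mathbb P^{[a,b]}$, then*

$$|\operatorname{Cov}^{[a,b]}(u,v)|\le\tfrac12\,\rho_{s,t}\,\mathbb E|\Delta u\,\Delta v|.$$

*Proof.* Introduce the straight and crossed weights

$$w_r=m(x_r,y_{r-1},y_r)\,m(x_r,y'_{r-1},y'_r),\qquad \tilde w_r=m(x_r,y_{r-1},y'_r)\,m(x_r,y'_{r-1},y_r).$$

Then

$$2\operatorname{Cov}^{[a,b]}(u,v)=\frac1{Z^2}\sum_{y,y'}\Delta u\,\Delta v\prod_{r=a+1}^b w_r. \tag{1}$$

For $s<r\le t$, swap $y$ and $y'$ from position $r$ onwards. This involution preserves $\Delta u$, changes the sign of $\Delta v$, exchanges $w_r$ with $\tilde w_r$, and preserves $w_q$ and $\tilde w_q$ for $q\ne r$. So the sum would vanish if $w_r$ were replaced by $\min(w_r,\tilde w_r)$. We may therefore subtract this minimum from $w_r$ without changing (1).

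The new factor is preserved by the swaps at all other positions, so we can do this for $r=s+1,\dots,t$ in turn. By the definition of $\phi$,

$$0\le w_r-\min(w_r,\tilde w_r)\le(1-\phi(x_r))\,w_r.$$

Taking absolute values term by term finishes the proof. □

**Proposition 1.** *Let $a'\le a\le s\le t\le b\le b'$.*

(i) *For $u,v$ as in Lemma 1,*

$$|\operatorname{Cov}^{[a,b]}(u,v)|\le\rho_{s,t}\sqrt{\operatorname{Var}^{[a,b]}(u)\operatorname{Var}^{[a,b]}(v)}.$$

(ii) *If $u$ depends only on $y_s,\dots,y_t$, then*

$$|\mathbb E^{[a,b']}u-\mathbb E^{[a,b]}u|\le\operatorname{osc}(u)\,\rho_{t,b},\qquad |\mathbb E^{[a',b]}u-\mathbb E^{[a,b]}u|\le\operatorname{osc}(u)\,\rho_{a,s}.$$

*Proof.* Part (i) follows from the Cauchy–Schwarz inequality, since $\mathbb E(\Delta u)^2=2\operatorname{Var}(u)$.

For (ii), sum out $y_{b+1},\dots,y_{b'}$ in $\mathbb P^{[a,b']}$. The result is $\mathbb P^{[a,b]}$ multiplied by a positive function $v(y_b)$ of mean 1. Hence $\mathbb E^{[a,b']}u-\mathbb E^{[a,b]}u=\operatorname{Cov}^{[a,b]}(u,v)$. Apply Lemma 1 with $|\Delta u|\le\operatorname{osc}(u)$ and $\mathbb E|\Delta v|\le2$. The second bound is obtained in the same way, with a function of $y_a$. □

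Call $\boldsymbol x$ *regular* if $\rho_{t-k,t}$ and $\rho_{t,t+k}$ tend to 0 as $k\to\infty$, for every $t$. For regular $\boldsymbol x$, part (ii) shows that the finite-dimensional marginals are Cauchy as the window grows. Their limits are consistent and define the law of $\boldsymbol Y$ given $\boldsymbol x$. Part (i) passes to this law for functions of finitely many states, and part (ii) gives

$$\bigl|\mathbb E[u\mid\boldsymbol x]-\mathbb E^{[a,b]}u\bigr|\le\operatorname{osc}(u)\,(\rho_{a,s}+\rho_{t,b}). \tag{2}$$

## 3 Ergodicity

From now on, $\rho_{s,t}$ is evaluated at $\boldsymbol X$ unless stated otherwise, and we assume:

(A2) $\boldsymbol X$ is stationary and ergodic.

Since $\phi>0$, we can fix $\delta\in(0,1)$ with $p:=\mathbb P(\phi(X_0)\ge\delta)>0$. By the ergodic theorem, $\phi(X_r)\ge\delta$ infinitely often in both time directions. Thus $\boldsymbol X$ is almost surely regular, and $\mathbb E\rho_{0,k}\to0$. The construction commutes with $\tau$, so $(\boldsymbol X,\boldsymbol Y)$ is stationary.

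**Theorem 1.** *Assume* (A1) *and* (A2)*, and let $g_t=g(X_t,Y_{t-1},Y_t)$ be integrable. Then $\frac1n\sum_{t=1}^n g_t\to\mathbb Eg_0$ almost surely.*

*Proof.* By stationarity, the averages $A_n$ converge almost surely and in $L^1$ to some $\bar g$. Suppose first that $|g|\le1$. Proposition 1(i) gives

$$\mathbb E\operatorname{Var}(A_n\mid\boldsymbol X)\le\frac1n\Bigl(1+2\sum_{k=0}^{n-2}\mathbb E\rho_{0,k}\Bigr)\to0,$$

while $\mathbb E[A_n\mid\boldsymbol X]\to\mathbb Eg_0$ by (A2). Hence $\bar g=\mathbb Eg_0$. The general case follows by truncation, because $g\mapsto\bar g$ is linear and $\mathbb E|\bar g|\le\mathbb E|g_0|$. □

## 4 Mixing properties

The mixing results of [1] are stated under two further assumptions.

(A3) For each measurable $A\subset\mathcal X$ there is $\gamma>0$ such that, for all $n\ge1$ and $\epsilon>0$,

$$\mathbb P\Bigl(\Bigl|\frac1n\sum_{t=1}^n\mathbf 1(X_t\in A)-\mathbb P(X_0\in A)\Bigr|\ge\epsilon\Bigr)\le2\exp(-\gamma\epsilon^2n).$$

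(A4) Put $F(x)=\sum_{i,j}|\boldsymbol\lambda^T\boldsymbol f(x,i,j)|$. There is a differentiable decreasing $h:[0,\infty)\to[0,\infty)$, with $h(z)=O(z^{-1-\kappa})$ for some $\kappa>0$, such that $1/h(F(X_0))$ and $1/h'(F(X_0))$ are integrable.

The factor 2 in (A3) is omitted in [1]. Including it only weakens the assumption, and it is evidently intended. The condition is meant to follow from Hoeffding's inequality, and without the factor, the case $n=1$ forces $\mathbb P(X_0\in A)\in\{0,1\}$ for every $A$.

We use (A3) only in the following lemma. Its case distinction is taken from [1].

**Lemma 2.** *Under* (A1)–(A3) *there is $\theta\in(0,1)$ such that $\mathbb E\rho_{0,k}\le3\theta^{2k}$ for all $k\ge0$.*

*Proof.* Outside an event of probability at most $2e^{-\gamma p^2k/4}$, at least $pk/2$ of the indices $r=1,\dots,k$ satisfy $\phi(X_r)\ge\delta$. Hence $\mathbb E\rho_{0,k}\le(1-\delta)^{pk/2}+2e^{-\gamma p^2k/4}$. □

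We begin with the conditional covariances.

**Theorem 2.** *Assume* (A1)–(A3)*. Let $g_t=g(X_t,Y_t)$ and $\gamma_{t,k}=\operatorname{Cov}(g_t,g_{t+k}\mid\boldsymbol X)$. If $\mathbb Eg_0^2<\infty$, then $\sum_{k\ge1}|\gamma_{t,k}|<\infty$ almost surely. If $\mathbb E[g_0^2\log(1+|g_0|)]<\infty$, then*

$$\sum_{k\ge1}\mathbb E|\gamma_{t,k}|<\infty.$$

*Proof.* Take $t=0$. Proposition 1(i) gives $|\gamma_{0,k}|\le\frac12\rho_{0,k}\,\mathbb E[g_0^2+g_k^2\mid\boldsymbol X]$. By the Cauchy–Schwarz inequality, $\mathbb E|\gamma_{0,k}|^{1/2}\le\theta^k(3\mathbb Eg_0^2)^{1/2}$. So $\sum_k|\gamma_{0,k}|^{1/2}$ is almost surely finite, which implies the first claim.

For $j\in\{0,k\}$, splitting according to whether $g_j^2\le\theta^{-k}$ gives

$$\mathbb E[\rho_{0,k}\,g_j^2]\le3\theta^k+\mathbb E[g_0^2\,\mathbf 1(g_0^2>\theta^{-k})].$$

Sum over $k$ and use $\sum_{k\ge1}\mathbf 1(g_0^2>\theta^{-k})\le2\log(1+|g_0|)/\log(1/\theta)$. □

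We now come to the main theorem. The left end $a$ of the window is arbitrary. The measure denoted $\mathbb P^{(0:n)}$ in [1] is the case $a=-1$.

**Theorem 3.** *Assume* (A1)–(A3)*. There are $\theta\in(0,1)$ and a function $C\ge0$ with $\mathbb EC(\boldsymbol X)<\infty$ such that the following holds almost surely. For all $a\le t$ and $i\in\mathcal Y$, the limit*

$$\mathbb P^{[a,\infty)}(Y_t=i\mid\boldsymbol X):=\lim_{n\to\infty}\mathbb P^{[a,n]}(Y_t=i\mid\boldsymbol X)$$

*exists, and for all $n\ge t$,*

$$\bigl|\mathbb P^{[a,\infty)}(Y_t=i\mid\boldsymbol X)-\mathbb P^{[a,n]}(Y_t=i\mid\boldsymbol X)\bigr|\le C(\tau^t\boldsymbol X)\,\theta^{\,n-t}.$$

*If* (A4) *also holds, the right side is at most $C(\tau^t\boldsymbol X)\,h(n-t)$ for a function $h$ satisfying the conditions in* (A4)*.*

*Proof.* Put $C(\boldsymbol x)=\sum_{k\ge0}\theta^{-k}\rho_{0,k}(\boldsymbol x)$. Lemma 2 gives $\mathbb EC(\boldsymbol X)\le3/(1-\theta)$. For $n'\ge n\ge t$, Proposition 1(ii) gives

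$$\bigl|\mathbb P^{[a,n']}(Y_t=i\mid\boldsymbol X)-\mathbb P^{[a,n]}(Y_t=i\mid\boldsymbol X)\bigr|\le\rho_{t,n}\le C(\tau^t\boldsymbol X)\,\theta^{\,n-t}.$$

So the sequence is Cauchy, and the bound follows as $n'\to\infty$. Finally, if $h_0$ satisfies (A4), then so does $h(z)=h_0(z)+\theta^z$, since $h\ge h_0$ and $|h'|\ge|h_0'|$. □

Summing a weighted series to obtain an integrable constant is a standard step; see, for example, Lemma 3.1 in [8]. The next result, which we need for the likelihood, requires no rate at all.

**Theorem 4.** *Assume* (A1) *and* (A2)*. Let $g_t=g(X_t,Y_{t-1},Y_t)$, and suppose that $G(x)=\max_{i,j}|g(x,i,j)|$ satisfies $\mathbb EG(X_0)<\infty$. Then*

$$\frac1n\sum_{t=1}^n\mathbb E^{[0,n]}[g_t\mid\boldsymbol X]\to\mathbb Eg_0\quad\text{almost surely.}$$

*Proof.* The averages of $\mathbb E[g_t\mid\boldsymbol X]$ converge to $\mathbb Eg_0$ by (A2). Fix $K$. For $K<t\le n-K$, inequality (2) gives

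$$\bigl|\mathbb E^{[0,n]}[g_t\mid\boldsymbol X]-\mathbb E[g_t\mid\boldsymbol X]\bigr|\le2G(X_t)(\rho_{t-1-K,t-1}+\rho_{t,t+K}).$$

The other $2K$ differences are each at most $2G(X_t)$. Their sum is $o(n)$, because the ergodic theorem implies $G(X_n)/n\to0$. The upper limit of the average difference is therefore at most $2\mathbb E[G(X_0)(\rho_{-1-K,-1}+\rho_{0,K})]$. This tends to 0 as $K\to\infty$, by dominated convergence. □

**The moment conditions.** In [1], the last conclusion of Theorem 2 is asserted for all square-integrable $g_0$, and that of Theorem 4 for all integrable $g_0$. The following examples satisfy (A1)–(A4) and contradict these assertions. They are not used in any proof. In both, $F(X_0)$ has all moments, so (A4) holds with $h(z)=(1+z)^{-2}$.

*Example 1.* Toss a fair coin at each $t\in\mathbb Z$ and start a new block at each head. Let $X_t$ be the length of the block containing $t$. As a factor of an i.i.d. sequence, $\boldsymbol X$ is ergodic. Take

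$$\mathcal Y=\{-1,1\},\qquad m(x,i,j)=e^{xij},\qquad g(x,y)=2^{x/2}x^{-3/2}y.$$

For $1\le r\le\ell$, the origin is the $r$th site of a block of length $\ell$ with probability $2^{-\ell-1}$. Hence $\mathbb Eg_0^2=\frac12\sum_\ell\ell^{-2}<\infty$, and even $\mathbb E[g_0^2\log^\beta(1+|g_0|)]<\infty$ for $0<\beta<1$.

Given $\boldsymbol X$, each $Y_t$ has mean zero, and the products $Y_{r-1}Y_r$ are independent with means $\tanh X_r$. So all conditional correlations are positive, and within a block of length $\ell$ they are at least $(\tanh\ell)^\ell\ge1-2\ell e^{-2\ell}\ge\frac12$. Therefore

$$\sum_{k\ge1}\mathbb E\gamma_{0,k}\ge\sum_{\ell\ge1}2^{-\ell-1}\binom\ell2\frac{2^\ell}{2\ell^3}=\sum_{\ell\ge1}\frac{\ell-1}{8\ell^2}=\infty.$$

It remains to check (A3), where we may assume $\epsilon\le1$. The blocks starting at positive times have i.i.d. lengths $\ell_1,\ell_2,\dots$ with $\mathbb P(\ell_j=\ell)=2^{-\ell}$. The variables $D_j=\ell_j(\mathbf 1(\ell_j\in A)-\mathbb P(X_0\in A))$ are centred and satisfy $|D_j|\le\ell_j$. Thus $\mathbb Ee^{zD_j}\le e^{Kz^2}$ for $|z|\le\frac12$ and some $K\ge1$.

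The interval $[1,n]$ consists of at most $n$ complete blocks and two end pieces. Each end piece has length at least $\epsilon n/3$ with probability at most $2^{1-\epsilon n/3}$. Apply Doob's maximal inequality to $\exp(z(D_1+\dots+D_k))$, $k\le n$, with $z=\pm\epsilon/(6K)$. It shows that the probability $q$ in (A3) satisfies

$$q\le\mathbb P\Bigl(\max_{k\le n}|D_1+\dots+D_k|\ge\frac{\epsilon n}3\Bigr)+4\cdot2^{-\epsilon n/3}\le6e^{-\epsilon^2n/(36K)}.$$

Since $q\le q^{1/3}$, condition (A3) holds with $\gamma=1/(108K)$.

So the power of the logarithm in Theorem 2 cannot be lowered. The step that fails in [1] bounds the expectation of a product by a product of first moments. The same logarithmic threshold is known for geometrically mixing sequences [13], and a related counterexample for Markov chains appears in [14].

*Example 2.* Let $W_t$ be i.i.d. exponential with mean 2, and let $X_t=(W_t,W_{t+1})$. Hoeffding's inequality, applied to even and odd times separately, gives (A3) with prefactor 4. Taking square roots reduces the prefactor to 2. For $x=(w,w')$ put

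$$\mathcal Y=\{0,1\},\qquad m(x,i,j)=e^{-wi},\qquad g(x,y)=e^{w'/2}y.$$

Then $\mathbb P(Y_t=1\mid\boldsymbol X)=(1+e^{W_{t+1}})^{-1}$, so $\mathbb Eg_0^2\le1$. In a window ending at $n$, however, $Y_n$ is uniform. The average in Theorem 4 is therefore at least $e^{W_{n+1}/2}/(2n)$. Since $\mathbb P(e^{W_0/2}>z)=1/z$ for $z\ge1$, this is almost surely unbounded by the Borel–Cantelli lemma.

## 5 Maximum Likelihood learning and model identifiability

Suppose the data are generated with weights $\boldsymbol\lambda_*$ in a compact set $\boldsymbol\Theta\subset\mathbb R^d$. Let

$$\mathcal L_n(\boldsymbol\lambda)=\frac1n\log\mathbb P_{\boldsymbol\lambda}^{[0,n]}(Y_0,\dots,Y_n\mid\boldsymbol X),$$

and let $\hat{\boldsymbol\lambda}_n$ maximize $\mathcal L_n$ over $\boldsymbol\Theta$. Almost sure statements refer to $\mathbb P_{\boldsymbol\lambda_*}$.

### 5.1 Asymptotic properties of the likelihood function

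We replace (A3), (A4) and the second-moment assumption (A5) of [1] by a single condition:

(B) The function $G(x)=\max_{i,j}\|\boldsymbol f(x,i,j)\|$ satisfies $\mathbb EG(X_0)<\infty$.

This covers the setting of [1], where we read (A4) as applying to each model in $\boldsymbol\Theta$. Indeed, (A4) implies $\mathbb EF(X_0)^{1+\kappa}<\infty$, so $\boldsymbol\lambda^T\boldsymbol f(X_0,i,j)$ is integrable for every $\boldsymbol\lambda$ in the span of $\boldsymbol\Theta$. If that span is a proper subspace, we project $\boldsymbol f$ onto it and take derivatives within it; no model changes.

Imposing (A4) only at $\boldsymbol\lambda_*$ would not suffice. In Example 2, adding $g$ as a second feature with weight zero would contradict part (ii) below.

**Theorem 5.** *Assume* (A1)*,* (A2) *and* (B)*.*

(i) *There is a deterministic function $\mathcal L$ on $\mathbb R^d$ such that $\sup_{\boldsymbol\Theta}|\mathcal L_n-\mathcal L|\to0$ almost surely.*

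(ii) *For every $\boldsymbol\lambda$, almost surely,*

$$\nabla\mathcal L_n(\boldsymbol\lambda)\to\boldsymbol D(\boldsymbol\lambda):=\mathbb E_{\boldsymbol\lambda_*}\boldsymbol f(X_1,Y_0,Y_1)-\mathbb E_{\boldsymbol\lambda}\boldsymbol f(X_1,Y_0,Y_1).$$

(iii) *If, for some $\boldsymbol\lambda$, the Hessian $\nabla^2\mathcal L_n(\boldsymbol\lambda)$ almost surely has a finite non-singular limit, then $\mathcal L$ is strictly concave and $\hat{\boldsymbol\lambda}_n\to\boldsymbol\lambda_*$ almost surely.*

*Proof.* With $\boldsymbol f_t=\boldsymbol f(X_t,Y_{t-1},Y_t)$, we have

$$\nabla\mathcal L_n(\boldsymbol\lambda)=\frac1n\sum_{t=1}^n\bigl(\boldsymbol f_t-\mathbb E_{\boldsymbol\lambda}^{[0,n]}[\boldsymbol f_t\mid\boldsymbol X]\bigr).$$

So (ii) follows from Theorems 1 and 4.

These gradients are bounded, uniformly in $\boldsymbol\lambda$, by the convergent sequence $\frac2n\sum_{t=1}^nG(X_t)$. Fubini's theorem and bounded convergence give, for each $\boldsymbol\lambda$, almost surely,

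$$\mathcal L_n(\boldsymbol\lambda)\to\mathcal L(\boldsymbol\lambda):=-\log|\mathcal Y|+\int_0^1\boldsymbol\lambda^T\boldsymbol D(s\boldsymbol\lambda)\,ds.$$

The $\mathcal L_n$ are almost surely equi-Lipschitz, and $\mathcal L$ is Lipschitz. Convergence on a countable dense set therefore implies (i).

For (iii), put $Q_n(\boldsymbol\lambda,\boldsymbol v)=-\boldsymbol v^T\nabla^2\mathcal L_n(\boldsymbol\lambda)\boldsymbol v$. Differentiation gives

$$Q_n(\boldsymbol\lambda,\boldsymbol v)=\frac1n\operatorname{Var}_{\boldsymbol\lambda}^{[0,n]}(H_n),\qquad H_n(y)=\sum_{t=1}^n\boldsymbol v^T\boldsymbol f(X_t,y_{t-1},y_t). \tag{3}$$

Let $\boldsymbol v\ne0$. By hypothesis, $\liminf_n Q_n(\boldsymbol\lambda,\boldsymbol v)>0$ at one $\boldsymbol\lambda$. Proposition 2 below, which is proved independently, shows that this then holds at every $\boldsymbol\lambda$. Taylor's formula, together with Fatou's lemma and Fubini's theorem, yields

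$$\mathcal L(\boldsymbol\lambda)+\boldsymbol v^T\boldsymbol D(\boldsymbol\lambda)-\mathcal L(\boldsymbol\lambda+\boldsymbol v)=\lim_{n\to\infty}\int_0^1(1-s)\,Q_n(\boldsymbol\lambda+s\boldsymbol v,\boldsymbol v)\,ds>0. \tag{4}$$

Hence $\mathcal L$ is strictly concave. Since $\boldsymbol D(\boldsymbol\lambda_*)=0$, its unique maximizer is $\boldsymbol\lambda_*$. By (i), every limit point of $\hat{\boldsymbol\lambda}_n$ maximizes $\mathcal L$ on the compact set $\boldsymbol\Theta$, which proves consistency. □

The formula for the limiting Hessian (Theorem 6 in [1]) is not needed, and we do not treat it.

### 5.2 Model identifiability

Call $\boldsymbol v\in\mathbb R^d$ *redundant* if, almost surely, for all $i,k\in\mathcal Y$, the quantity

$$\boldsymbol v^T\bigl(\boldsymbol f(X_1,i,j)+\boldsymbol f(X_2,j,k)\bigr)$$

does not depend on $j$. This property does not involve $\boldsymbol\lambda$. The next proof bounds a variance by conditioning on a sublattice, a device familiar from the strong convexity of the pressure of lattice systems (cf. [15]).

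**Proposition 2.** *Assume* (A1)*,* (A2) *and* (B)*, and fix $\boldsymbol\lambda$ and $\boldsymbol v$. Almost surely, $\liminf_nQ_n(\boldsymbol\lambda,\boldsymbol v)$ is zero if $\boldsymbol v$ is redundant, and positive otherwise.*

*Proof.* If $\boldsymbol v$ is redundant, changing any of $y_1,\dots,y_{n-1}$ leaves $H_n$ unchanged. Hence

$$\operatorname{osc}(H_n)\le2\|\boldsymbol v\|\bigl(G(X_1)+G(X_n)\bigr). \tag{5}$$

The right side is almost surely bounded along a subsequence, so (3) gives the first claim.

Otherwise, for $0\le t\le n-4$, consider the variance of $H_n$ given all states outside the triple $t+1,t+2,t+3$. Let $V_t$ be its minimum over the values of $y_t$ and $y_{t+4}$. Then $V_t$ is a fixed function of $X_{t+1},\dots,X_{t+4}$. All configurations of the triple have positive probability, so $V_t>0$ whenever $(X_{t+2},X_{t+3})$ violates the condition defining redundancy. Thus $\mathbb E\min(V_0,1)>0$.

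Let $t$ run through one residue class modulo 4. Given the states outside the corresponding triples, the triples are independent and contribute additively to $H_n$. So $\operatorname{Var}_{\boldsymbol\lambda}^{[0,n]}(H_n)$ is at least the sum of $V_t$ over that class. Averaging over the four classes and applying the ergodic theorem gives

$$\liminf_n Q_n(\boldsymbol\lambda,\boldsymbol v)\ge\liminf_n\frac1{4n}\sum_{t=0}^{n-4}V_t\ge\tfrac14\,\mathbb E\min(V_0,1)>0.\qquad\square$$

**Corollary 1.** *Under* (A1)*,* (A2) *and* (B)*, the function $\mathcal L$ is strictly concave on $\mathbb R^d$ if and only if no non-zero vector is redundant. In that case $\hat{\boldsymbol\lambda}_n\to\boldsymbol\lambda_*$ almost surely, and in particular the weights are identifiable.*

*Proof.* If no non-zero vector is redundant, Proposition 2 gives (4), and we conclude as before. If $\boldsymbol v\neq0$ is redundant, then (5) gives $|\mathcal L_n(\boldsymbol\lambda+\boldsymbol v)-\mathcal L_n(\boldsymbol\lambda)|\le\operatorname{osc}(H_n)/n\to0$. Hence $\mathcal L(\boldsymbol\lambda+\boldsymbol v)=\mathcal L(\boldsymbol\lambda)$ for every $\boldsymbol\lambda$. □

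## 6 Conclusions

One cancellation in a finite sum controls both the correlations of a Conditional Markov Chain and the effect of truncating it. The resulting bounds carry no prefactor depending on the potentials, which is why the mixing theorem of [1] holds at an exponential rate without a tail condition. Concentration of the observations is needed only for rates. For consistency, ergodicity and a first moment suffice when no direction is redundant, which supplies the sufficient condition for identifiability asked for in [1]. A natural next question is how far the argument extends to potentials with zero entries.
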